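# Worst-Case Sample Size for Synthetic Control Methods with Spillover Effects: A Cubic Threshold in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

The spillover-adjusted synthetic control estimator of Cao and Dowd (2019) has a linear expansion when the number of units $N$ is fixed and the number of pre-treatment periods $T$ grows. We determine how far this result extends to growing $N$. We study serially independent Gaussian panels with bounded variances, covariance eigenvalues bounded below, and a fixed number of affected units whose weight system is uniformly invertible. The expansion holds uniformly over this class if and only if $N^3/T\to0$, even for the direct effect alone. When $T$ exceeds a constant multiple of $N$, the worst-case squared remainder has order $\min\{N,N^3/T\}$ in probability. This order is attained in a one-factor model with cross-sectionally correlated errors and bounded limiting variance. No estimator, however regularized, satisfies the same expansion uniformly when $T=O(N^3/\log N)$. Matching the limiting variance is easier: affine least squares on the pure donors does so when $N/T\to0$.

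## 1 Introduction

The synthetic control method (SCM) of Abadie, Diamond and Hainmueller (2010) predicts the untreated outcome of a treated unit by a convex combination of controls. Spillovers contaminate this prediction. Cao and Dowd (2019, hereafter CD) respond by fitting a synthetic control to every unit and solving the resulting $N$ equations for the direct and spillover effects. Their Theorem 1 states that this spillover-adjusted (SP) estimator satisfies

$$\widehat\alpha=\alpha+Gu_{T+1}+o_p(1),\tag{1}$$

where $u_{T+1}$ collects the population residuals and $G$ depends on the population weight matrix $B$. Their variance comparisons and power formulas rest on (1).

That theorem holds $N$ fixed, while CD's main simulations have $N=51$ and $T=50$. Their Section S.2.1 therefore gives sufficient conditions for growing $N$, including $\sqrt N\|\widehat B-B\|_{\rm op}=o_p(1)$, and leaves their verification open. It suggests that regularization may be needed when $N$ and $T$ are comparable, and that weaker conditions may suffice for a single effect.

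This paper finds the limits of that extension. We work with serially independent Gaussian outcomes, bounded variances, covariance eigenvalues bounded below, and a fixed number of affected units with a uniformly invertible weight system. For $T$ above a constant multiple of $N$, the worst-case remainder in (1) has order $\min\{N,N^3/T\}^{1/2}$. Thus (1) holds uniformly exactly when $N^3/T\to0$, and attending only to the direct effect does not help.

The remainder reflects a real loss of precision. For $T$ between a large multiple of $N$ and $N^2$, we construct a one-factor model in which SP has mean squared error at least of order $N$. In the same model, its limiting variance and the mean squared error of the pure-donor method are bounded.

Changing the estimator can lower the threshold by at most a logarithmic factor. If $T=O(N^3/\log N)$, no estimator of the direct effect satisfies (1) uniformly over the class, and no first stage satisfies CD's operator-norm condition uniformly.

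Our results connect to three literatures. The first studies SCM with many controls. Ferman (2021) extends the imperfect-fit analysis of Ferman and Pinto (2021) to growing donor pools. Chernozhukov, Wüthrich and Zhu (2021) allow more controls than periods, and Zhang, Wang and Zhang (2022) prove asymptotic optimality. These results concern the treated unit's own fit. SP also depends on the weight that every other unit assigns to the treated unit, and this dependence produces the cubic threshold. The closest earlier analysis of SP that we know is CD's Section S.2.1, which gives no growth rate for $N$ and no lower bound.

The second concerns parameters on a boundary. Andrews (1999), and Li (2020) for SCM, obtain limits given by projections onto cones, which generally have nonzero mean. We show how order $N^2$ such biases can accumulate in one effect estimate.

The third concerns nonsmooth functionals. Our bound for arbitrary estimators uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999), with the priors and Hermite calculation of Cai and Low (2011). Yan, Li and Liu (2026) apply the method to functionals of regression coefficients. Our contribution here is to embed such a functional in a system of synthetic controls generated by one covariance matrix.

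Section 2 sets out the model. Section 3 treats SP, and Section 4 treats arbitrary estimators. Section 5 compares alternatives and discusses scope. All proofs are in the Supplement.

## 2 Model Specification

### 2.1 The spillover structure and the estimator

We observe $Y_t=Y_t(0)\in\mathbb R^N$ for $t\le T$, and $Y_{T+1}=Y_{T+1}(0)+\alpha$. We use CD's baseline limited-range structure, $\alpha=A\gamma$ with $A=[I_k\ \ 0]'$. Unit 1 is treated, the units in $\mathcal E=\{1,\dots,k\}$ may be affected, and the rest are pure donors.

Let $e_l$ be a coordinate vector and $\mathcal W^{(l)}=\{b\in\mathbb R_+^N:b_l=0,\ \sum_jb_j=1\}$. For positive definite $S$, put $\|x\|_S^2=x'Sx$ and

$$b_l(S)=\arg\min_{b\in\mathcal W^{(l)}}\|e_l-b\|_S,\qquad B(S)=(b_1(S),\dots,b_N(S))',\qquad X(S)=(I-B(S))A.$$

Write $X^+=(X'X)^{-1}X'$, and let $h(S)'$ be the first row of $X(S)^+(I-B(S))$.

Let $\mu,\Omega$ be the mean and covariance of $Y_t(0)$. Let $\bar Y,\widehat\Omega$ be their pre-treatment sample versions, the latter with divisor $T-1$. Plain symbols are evaluated at $\Omega$ and hatted symbols at $\widehat\Omega$. After the intercepts are concentrated out, CD's estimator and its leading error term are

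$$\widehat\alpha=A\widehat X^+(I-\widehat B)(Y_{T+1}-\bar Y),\qquad Gu_{T+1}=AX^+(I-B)(Y_{T+1}(0)-\mu).$$

Any convention may be used when $\widehat\Omega$ or $\widehat X'\widehat X$ is singular. We study

$$R=\widehat\alpha-\alpha-Gu_{T+1},\qquad V=\operatorname{Var}[(Gu_{T+1})_1]=h'\Omega h.$$

Here $V$ is CD's limiting variance for the direct effect.

### 2.2 The class of panels

Fix $k\ge1$ and $K\ge25$. The positive constants $c,C$ depend only on $(k,K)$ and may change between appearances.

**Assumption 1.**

*(a) $Y_1(0),\dots,Y_{T+1}(0)$ are independent $\mathcal N(\mu,\Omega)$ vectors;*

*(b) $\max_l\Omega_{ll}\le K$ and $\lambda_{\min}(\Omega)\ge1/K$;*

*(c) the smallest singular value of $I_k-B_{\mathcal E\mathcal E}$ is at least $1/K$.*

Parts (a) and (b) exclude heavy tails, persistence and collinearity as sources of difficulty. Part (c) is automatic when $k=1$. It implies $\lambda_{\min}(X'X)\ge K^{-2}$, the eigenvalue condition in CD's Section S.2.1.

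Our lower bounds on the remainder hold within a smaller class.

**Condition F** (one common factor). *$\Omega=\lambda\lambda'+\Sigma$, where $\lambda\in[0,4]^N$ and the eigenvalues of $\Sigma$ lie in $[1/25,25]$.*

## 3 The Spillover-Adjusted Estimator in Large Panels

### 3.1 The order of the remainder

Define $\rho=\min\{N,N^3/T\}^{1/2}$.

**Theorem 1.** *Suppose Assumption 1 holds and $T\ge CN$. Then, for every $x>0$,*
$$\Pr(\|R\|>x\rho)\le Cx^{-2}+2e^{-cT}.$$

**Theorem 2.** *For every $N\ge C$ and $T\ge CN$, there is a design satisfying Assumption 1 and Condition F, with $V\le C$, in which*
$$\Pr(|R_1|\ge c\rho)\ge\tfrac34\qquad\text{and}\qquad\Pr(|\widehat\alpha_1-\alpha_1|\ge c\rho)\ge\tfrac34.$$

**Corollary 1.** *Let $N,T\to\infty$. Then $R\to_p0$ uniformly under Assumption 1 if and only if $N^3/T\to0$. The equivalence also holds for $R_1$ alone, and with Condition F and $V\le C$ added.*

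### 3.2 The factor model behind the lower bound

**Example 1.** Choose $k_0\in\{k,k+1\}$ so that $N-k_0$ is even, and write $N=k_0+2m+2n$ with $n\ge m$. Label the units $1,\dots,k_0$, then $\mathsf a_j,\mathsf d_j$ for $j\le m$, then $\mathsf p_i,\mathsf q_i$ for $i\le n$. In each period, draw independent standard normal shocks $f,\varepsilon_l,w_j,z_j,v_i,\zeta_i$. With $\bar w=m^{-1}\sum_jw_j$ and $\kappa=3-1/(4m)$, the untreated outcomes are

$$\begin{aligned}
y_1&=\bar w+\varepsilon_1-m^{-1/2}\textstyle\sum_jz_j, & y_l&=f+\varepsilon_l\quad(2\le l\le k_0),\\
y_{\mathsf a_j}&=w_j, & y_{\mathsf d_j}&=w_j+z_j,\\
y_{\mathsf p_i}&=f+\kappa v_i+\zeta_i, & y_{\mathsf q_i}&=4f+2v_i.
\end{aligned}$$

The intuition is as follows. The population synthetic control of $\mathsf p_i$ is $(y_{\mathsf q_i}+\bar w)/2$, and its residual has loading $-1$ on $f$. Unit 1 and all the $\mathsf d_j$ receive zero weight, but each is on the verge of entering.

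In a sample, nonnegativity treats favorable and unfavorable correlations with $z_j$ differently. The fit exploits a favorable correlation by using $\mathsf d_j$. It can exploit an unfavorable one only by using unit 1. The $m$ unfavorable parts combine to give unit 1 a weight of order $\sqrt{m/T}$.

SP then adds up the residuals of the $n$ units $\mathsf p_i$ with these weights. Because the residuals share a loading, the resulting error has order $n\sqrt{m/T}$. Taking $n\asymp N$ and $m\asymp\min\{N,T/N\}$ gives $\rho$.

## 4 A Lower Bound for Arbitrary Estimators

One might try to remove this error by penalizing, thresholding or debiasing the weights. The next result limits what any such change can achieve.

**Theorem 3.** *Let $N\ge C$, $T\ge1$ and $\psi>0$, with*
$$\psi^2\le\min\left\{\frac{N}{\log^2N},\ \frac{N^3}{T\log N}\right\}.$$
*Take suprema over designs satisfying Assumption 1, Condition F and $V\le C(1+\psi^2)$.*

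*(a) Every estimator $\check\alpha_1$ based on $Y_1,\dots,Y_{T+1}$ satisfies*
$$\sup\Pr\big(|\check\alpha_1-\alpha_1-(Gu_{T+1})_1|\ge c\psi\big)\ge\tfrac13.$$

*(b) Every estimator $\check B$ based on $Y_1,\dots,Y_T$ satisfies*
$$\sup\Pr\big(\sqrt N\|\check B-B\|_{\rm op}\ge c\psi\big)\ge\tfrac13.$$

**Remarks.** 1. When $T=O(N^3/\log N)$, we may take $\psi$ constant. Both (1) and CD's operator-norm condition are then unattainable uniformly, even over designs with bounded limiting variance.

2. When $T\ge N^2\log N$, Theorems 1 and 3 show that SP approximates its own limit within a factor of order $\sqrt{\log N}$ of the best possible worst-case accuracy.

## 5 Discussion

### 5.1 Comparison with alternative estimators

The pure-donor estimator uses convex weights. Under Assumption 1 with $T>N$, its mean squared error is therefore at most $4K(1+1/T)$. In Theorem 2, that of SP is at least $c\min\{N,N^3/T\}$. A comparison of limiting variances can thus misstate relative risk by a factor of order $N$.

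One may instead ask only for mean squared error at most $V$, without requiring (1). Let $\widehat\alpha_1^{LS}$ use an intercept and least squares weights on the pure donors that sum to one but may be negative. This is a variant of the estimator of Hsiao, Ching and Wan (2012).

**Proposition 1.** *(a) Under Assumption 1 with $T>N$,*
$$E(\widehat\alpha_1^{LS}-\alpha_1)^2\le V\,\frac{(T+1)(T-2)}{T(T-N+k-1)}.$$

*(b) Let $k=1$, $N\to\infty$ and $T=O(N)$. Let $\check\alpha_1=y_{1,T+1}-g$, where $g$ is any function of the pre-treatment data and the pure donors' post-treatment outcomes. With the supremum over Assumption 1,*
$$\liminf\ \sup\ E(\check\alpha_1-\alpha_1)^2/V>1.$$

Part (a) follows from the classical Gaussian prediction formula. For $k=1$ and estimators of this form, matching CD's variance uniformly is therefore possible exactly when $N/T\to0$.

### 5.2 Scope

These are worst-case results. They do not contradict CD's fixed-$N$ theory or their simulations, whose idiosyncratic errors are independent across units. They also do not address the size of CD's tests. The lower bounds carry over to any larger class of distributions, whereas the upper bound is proved only under Assumption 1. For arbitrary estimators, we leave open whether the logarithmic gain permitted by Theorem 3 can be achieved.

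# Supplement

## S.1 Auxiliary Results

A tilde denotes evaluation at a generic positive definite matrix $S$. Put $r_l=e_l-b_l$ and $\delta_l=\tilde b_l-b_l$. Write $x_+$ and $x_-$ for the positive and negative parts of $x$.

For $b\in\mathcal W^{(l)}$, call $e_j'S(e_l-b)$ the *score* of unit $j\ne l$. By the first-order conditions, $b=b_l(S)$ if and only if every unit with positive weight has maximal score.

For a set $J$ of units, let $\Delta_J(S)$ be the smallest number such that
$$|x'(S-\Omega)x^*|\le\Delta_J(S)\|x\|_\Omega\|x^*\|_\Omega$$
for all $x,x^*$ supported on $J$. We omit $J$ when it contains all units.

We use the Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). With probability at least $1-2e^{-t^2}$, it gives $\Delta_J(\widehat\Omega)\le C\max(x,x^2)$, where $x=(\sqrt{|J|}+t)/\sqrt T$. In particular,

$$E\,\Delta_J(\widehat\Omega)^2\le C|J|/T\qquad(|J|<T).\tag{S.1}$$

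**Lemma S.1.** *Suppose Assumption 1(b) holds and $\Delta(S)\le1/2$. Then $\|\delta_l\|_\Omega\le2\|\Omega^{-1/2}(S-\Omega)r_l\|$. If $r_l$ and $\delta_l$ are supported on $J$, then also $\|\delta_l\|_\Omega\le C\Delta_J(S)$.*

**Proof.** Optimality gives $\delta_l'\Omega r_l\le0$ and $\delta_l'S(r_l-\delta_l)\ge0$. Hence
$$\tfrac12\|\delta_l\|_\Omega^2\le\delta_l'S\delta_l\le\delta_l'(S-\Omega)r_l.$$
Both claims follow, using $\|r_l\|_\Omega\le2\sqrt K$. ∎

In the next three lemmas, $\Omega=\lambda\lambda'+\Sigma$ is the covariance in Example 1, $\lambda$ contains the loadings on $f$, and $n\ge m\ge C$. Let $\phi=(I-B)\lambda$ be the residual loadings. Define
$$\mathcal C=\{1,\dots,k_0\}\cup\{\mathsf a_j,\mathsf d_j\}_{j\le m},\qquad J_i=\{1,\mathsf p_i,\mathsf q_i\}\cup\{\mathsf a_j,\mathsf d_j\}_{j\le m}.$$

**Lemma S.2.** *(a) All variances are at most 20, and the eigenvalues of $\Sigma$ lie in $[1/12,14]$.*

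*(b) Row $\mathsf p_i$ of $B$ puts weight $1/2$ on $\mathsf q_i$ and $1/(2m)$ on each $\mathsf a_j$. In this row, units outside $J_i$ have scores at least $1/2$ below the maximum. In row $\mathsf q_i$, the same is true of units $1,\dots,k_0$.*

*(c) $\|B_{\mathcal E\mathcal E}\|_F^2\le10k/n$ and $\|X\|_F+\|\phi_{\mathcal C}\|\le C$. For $\omega$ supported on $\mathcal C$, $\|(I-B)'\omega\|_\Omega\le C\|\omega\|$.*

**Proof.** (a) The variance bound is immediate. Write $\Sigma=QQ'$, where the square block-diagonal matrix $Q$ maps the shocks other than $f$ to outcomes. Each $(\mathsf p_i,\mathsf q_i)$ block has squared Frobenius norm at most 14 and determinant $\pm2$.

The block for $1,\mathsf a,\mathsf d$ has squared operator norm at most 6. Within it, $\|w\|^2+\|z\|^2\le3\|y_{\mathsf a,\mathsf d}\|^2$ and $\varepsilon_1^2\le3(y_1^2+\|w\|^2+\|z\|^2)$. Its inverse thus has squared norm at most 12. The remaining blocks equal 1.

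(b) The proposed residual of $\mathsf p_i$ is
$$u_{\mathsf p_i}=-f+(\kappa-1)v_i+\zeta_i-\bar w/2.\tag{S.2}$$
Its covariance with every unit in $J_i\setminus\{\mathsf p_i\}$ is $-1/(2m)$. Its covariance with every unit outside $J_i$ is $-1$ or $-4$. This proves optimality and the score gap.

In row $\mathsf q_i$, put weight $1/3$ on $\mathsf p_i$ and spread the rest evenly over the other $\mathsf q$ units. The residual variance is $19/9+O(1/m)\le9/4$. If the optimal row $b$ puts weight $x$ on $\mathsf p_i$, its coefficient on $v_i$ gives $(2-\kappa x)^2\le9/4$. Hence $x\ge1/6$ and $\phi_{\mathsf q_i}\ge3x\ge1/2$.

The score of $\mathsf q_{i'}$ is $4\phi_{\mathsf q_i}-4b_{\mathsf q_{i'}}-2\kappa b_{\mathsf p_{i'}}$. For some $i'\ne i$, this is at least $4\phi_{\mathsf q_i}-6/(n-1)$. Units $2,\dots,k_0$ have scores at most $\phi_{\mathsf q_i}$. Unit 1 has score at most $m^{-1/2}$, because $\Omega_{1\mathsf q_i}=0$ and $\Omega_{1l}\ge-m^{-1/2}$ for all $l$. The gap follows.

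(c) For $l\in\mathcal C$, let $\Lambda_l=\phi_l^2+\sum_{l'\le k_0}B_{ll'}^2$. We compare a lower bound on each optimal residual variance with a feasible value.

- *Unit 1.* The coefficients on $\varepsilon_1$ and $z$ contribute at least 2, so the variance is at least $2+\Lambda_1$. The fit $\bar w$ attains 2. Thus $\Lambda_1=0$.
- *Units $2\le l\le k_0$.* The variance is at least $1+\Lambda_l$. Averaging the $\mathsf p$ units gives at most $1+10/n$. Thus $\Lambda_l\le10/n$.
- *Unit $\mathsf d_j$.* The coefficient on $z_j$ is at least 1, and the fit $w_j$ has residual variance 1. Thus $\Lambda_{\mathsf d_j}=0$.
- *Unit $\mathsf a_j$.* Let $x,\beta$ be its weights on $\mathsf d_j$ and unit 1. The coefficients on $w_j,z_j$ are $1-x-\beta/m$ and $-x+\beta/\sqrt m$. Their squares sum to at least $1/2-2\beta/\sqrt m$. Weight $1/2$ on $\mathsf d_j$, with the rest spread over the other $\mathsf a$ units, attains $1/2+1/(4m-4)$. Since $\beta^2\le\Lambda_{\mathsf a_j}$, we obtain $\Lambda_{\mathsf a_j}\le C/m$.

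Thus $\sum_{l\in\mathcal C}\Lambda_l\le C$. By (b), the rows of $X$ outside $\mathcal C$ vanish. This proves the first two claims.

For the last claim, consider the rows of $B$ in $\mathcal C$. Their first $k_0$ columns have bounded Frobenius norm. The other columns form a nonnegative matrix with row sums at most 1. By uniqueness and permutation symmetry, its column sums are constant within each of the groups $\mathsf a,\mathsf d,\mathsf p,\mathsf q$. They are therefore at most $|\mathcal C|/m\le3$, so its operator norm is at most $\sqrt3$. Now use
$$\|(I-B)'\omega\|_\Omega^2\le(\phi'\omega)^2+14\|(I-B)'\omega\|^2.\qquad∎$$

**Lemma S.3.** *There is $c_0>0$ such that the following hold whenever $\Delta(S)\le c_0$.*

*(a) Row $\mathsf p_i$ of $\tilde B$ is supported on $J_i$, and row $\mathsf q_i$ vanishes on $1,\dots,k_0$. The smallest singular value of $I_k-\tilde B_{\mathcal E\mathcal E}$ is at least $1/2$.*

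*(b) Put $\beta_i=\tilde B_{\mathsf p_i1}$ and $D^2=\sum_{l\in\mathcal C}\|\delta_l\|_\Omega^2$. If $D\le1$ and $\sum_i\beta_i^2\le1$, then*
$$\lambda'(\tilde h-h)\ge c\sum_i\beta_i-CD,\qquad\|\tilde h\|_\Omega\le C\Big(1+\sum_i\beta_i\Big).$$
*If, in addition, all $\beta_i$ vanish, then $|\lambda'(\tilde h-h)|\le CD$.*

**Proof.** By Lemma S.1, every score, weight and residual loading changes by at most $C\Delta(S)$. Part (a) now follows from Lemma S.2.

For (b), let $\Phi=X^+\phi$ and $\tilde\Phi=\tilde X^+\tilde\phi$, where $\tilde\phi=(I-\tilde B)\lambda$. Their first entries are $\lambda'h$ and $\lambda'\tilde h$. Since $X$ vanishes outside $\mathcal C$, Lemma S.2 gives $\|\Phi\|\le C$. With $H=\tilde X'\tilde X$,
$$\tilde\Phi-\Phi=H^{-1}\tilde X'(\tilde\phi-\tilde X\Phi).$$
Split $\tilde X'(\tilde\phi-\tilde X\Phi)$ into contributions from individual rows.

- The rows in $\mathcal C$ contribute zero in total at $S=\Omega$. Their total at $S$ has norm at most $CD$, because $\|\tilde X_{\mathcal C}-X_{\mathcal C}\|_F+\|\tilde\phi_{\mathcal C}-\phi_{\mathcal C}\|\le CD$.
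- Each $\mathsf q_i$ row contributes zero.
- Row $\mathsf p_i$ contributes $\beta_i(-\tilde\phi_{\mathsf p_i}-\beta_i\Phi_1)e_1$. The factor in parentheses is $1+O(c_0)$, so it is at least $1/2$.

Moreover, $\|H^{-1}\|_{\rm op}\le4$ and $(H^{-1})_{11}\ge1/H_{11}\ge c$. This proves both claims about $\lambda'(\tilde h-h)$.

Finally, $\tilde h=\sum_l\omega_l(r_l-\delta_l)$ with $\omega=\tilde XH^{-1}e_1$. We have $\|\omega\|\le2$, $\omega_{\mathsf q_i}=0$ and $|\omega_{\mathsf p_i}|\le4\beta_i$. By Lemma S.2(c), the terms in $\mathcal C$ sum to a vector of $\Omega$-norm at most $2(C+D)$. The other terms contribute at most $C\sum_i\beta_i$. ∎

For linear combinations of outcomes, write $\langle x'y,x^{*\prime}y\rangle_S=x'Sx^*$. The shocks $\varepsilon_1,z_1,\dots,z_m$ are combinations of outcomes in $J_i$, and they are orthonormal under $\Omega$.

**Lemma S.4.** *Let $\Delta(S)\le c_0$. Fix $i$, and put $g_0=\langle u_{\mathsf p_i},\varepsilon_1\rangle_S$ and $g_j=\langle u_{\mathsf p_i},z_j\rangle_S$. Then*
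$$2\beta_i\ge\Gamma_i-C\sqrt m\,\Delta_{J_i}(S)^2,\qquad\text{where }\ \Gamma_i=g_0+m^{-1/2}\sum_{j=1}^m(g_j)_-.$$

**Proof.** Suppress the row index and write $\Delta=\Delta_{J_i}(S)$. The new residual is $\tilde u=u-\delta'y$. By Lemmas S.1 and S.3, $\delta$ is supported on $J_i$ and $\|\delta\|_\Omega\le C\Delta$. Hence, for every combination $x$ of outcomes in $J_i$,
$$|\langle\tilde u,x\rangle_S-\langle u,x\rangle_\Omega|\le C\Delta\|x\|_\Omega.\tag{S.3}$$
Put $t_j=\langle\tilde u,z_j\rangle_S$. Since $u$ is independent of $z$, (S.3) gives $\|t\|\le C\Delta$.

Let $O=\{j:\tilde b_{\mathsf a_j}=0\}$. Each such weight has moved by $1/(2m)$, so $|O|\le Cm^2\Delta^2$. For $j\notin O$, unit $\mathsf a_j$ has maximal score. Therefore $t_j\le0$ and $\langle\tilde u,y_1-w_j\rangle_S\le0$. For $j\in O$, the last inner product is at most $C\Delta$, by (S.3) and $\langle u,y_1-w_j\rangle_\Omega=0$. It follows that
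$$m^{-1/2}\sum_j(t_j)_+\le C\Delta\sqrt{\frac{|O|}m},\qquad\langle\tilde u,y_1-\bar w\rangle_S\le C\Delta\frac{|O|}m.\tag{S.4}$$
Both bounds are at most $C\sqrt m\,\Delta^2$.

Next, reading off the coefficients of $\delta'y$ on the shocks gives
$$\langle\tilde u,\varepsilon_1\rangle_S=g_0-\beta+\eta_0,\qquad t_j=g_j-\tilde b_{\mathsf d_j}+\beta/\sqrt m+\eta_j.$$
The errors $\eta_j$ come from replacing $S$ by $\Omega$ in inner products with $\delta'y$. By orthonormality, $\|\eta\|\le\Delta\|\delta\|_\Omega\le C\Delta^2$. Since $\tilde b_{\mathsf d_j}\ge0$, we have $(t_j)_-\ge(g_j)_--\beta/\sqrt m-|\eta_j|$. Thus
$$\langle\tilde u,y_1-\bar w\rangle_S=\langle\tilde u,\varepsilon_1\rangle_S-m^{-1/2}\sum_jt_j\ge\Gamma_i-2\beta-C\sqrt m\,\Delta^2.$$
Comparing this with (S.4) proves the lemma. ∎

## S.2 Proofs

Throughout, $U=Y_{T+1}(0)-\mu$ and $\bar U=\bar Y-\mu$. The variables $U,\bar U,\widehat\Omega$ are independent. We also use that a normal variable with any mean exceeds one tenth of its standard deviation in absolute value with probability at least $0.92$.

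**Proof of Theorem 1.** Write $\Delta=\Delta(\widehat\Omega)$. For small $c$ and $T\ge CN$, the event $\mathcal G=\{\Delta\le c\}$ has probability at least $1-2e^{-c'T}$. On $\mathcal G$, Lemma S.1 and Assumption 1(c) give
$$\|\widehat X^+\|_{\rm op}\le2K,\qquad\|\widehat X-X\|_F\le C\sqrt N\Delta.$$
The identity
$$\widehat X^+-X^+=\widehat X^+(X-\widehat X)X^++(\widehat X'\widehat X)^{-1}(\widehat X-X)'(I-XX^+)$$
then gives $\|\widehat X^+-X^+\|_{\rm op}\le C\sqrt N\Delta$. Now
$$R_{\mathcal E}=(\widehat X^+-X^+)(I-B)U-\widehat X^+(\widehat B-B)U-\widehat X^+(I-\widehat B)\bar U.$$
Given $\widehat\Omega$, the three terms have second moments at most $CN^2\Delta^2$, $CN\Delta^2$ and $CN/T$. By (S.1), $E[\|R\|^2\mathbf 1_{\mathcal G}]\le CN^3/T$.

We also have $R_{\mathcal E}=\widehat X^+(I-\widehat B)(U-\bar U)-X^+(I-B)U$. Every row of $I-B$ and $I-\widehat B$ has $\Omega$-norm at most $2\sqrt K$, so $E[\|R\|^2\mathbf 1_{\mathcal G}]\le CN$. Markov's inequality completes the proof. ∎

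**Proof of Theorem 2.** Use Example 1 with $m=\lfloor\min\{N/5,\ c_1T/N\}\rfloor$. We choose $c_1$ small, and then require $N$ and $T/N$ to be large. Thus $m$ is large, $n\ge N/4$ and $N^2m/T\ge c\rho^2$. Lemma S.2 and Lemma S.3 at $S=\Omega$ give Assumption 1, Condition F and $V\le C$.

Take $S=\widehat\Omega$. By (S.2), $u_{\mathsf p_i}$ is independent of $(\varepsilon_1,z)$ and has variance at least 2. Condition on its pre-treatment path, and let $\widehat\sigma^2$ be its sample variance. Then $g_0,\dots,g_m$ are independent $\mathcal N(0,\widehat\sigma^2/(T-1))$ variables. Hence $\sqrt{T-1}\,\Gamma_i/\widehat\sigma$ has mean $\sqrt{m/(2\pi)}$ and variance at most 2. For large $m$ and $T$, Chebyshev's inequality gives
$$\Pr\big(\Gamma_i\ge\tfrac14\sqrt{m/T}\big)\ge0.98.$$

Call $i$ *good* if this event holds and $\Delta_{J_i}^2\le C_1m/T$. By (S.1), we can choose $C_1$, independently of $c_1$, so that each $i$ is good with probability at least $0.97$, and each of the events
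$$\Delta^2\le C_1N/T,\qquad\sum_i\Delta_{J_i}^2\le C_1nm/T$$
has probability at least $0.99$. By Markov's inequality, with probability at least $0.92$ both events hold and at least half the indices are good.

Work on this event. For large $T/N$ we have $\Delta\le c_0$. Lemmas S.1 and S.3(a) give
$$D^2+\sum_i\beta_i^2\le CNm/T\le Cc_1\le1.$$
Since $m/\sqrt T\le\sqrt{c_1}$, Lemma S.4 gives $\beta_i\ge\frac1{16}\sqrt{m/T}$ for every good $i$. Lemma S.3(b) now yields, for large $N$,
$$\|\widehat h-h\|_\Omega\ge\lambda'(\widehat h-h)\ge cN\sqrt{m/T}-C\sqrt{Nm/T}\ge c\rho.$$
Also $\|\widehat h\|_\Omega\ge c\rho-\sqrt V$, and $\|\widehat h\|_\Omega\ge12^{-1/2}$ because $\widehat h_1=1$. Together these give $\|\widehat h\|_\Omega\ge c\rho$, with a smaller $c$.

Given the pre-treatment data, both $R_1=(\widehat h-h)'U-\widehat h'\bar U$ and $\widehat\alpha_1-\alpha_1=\widehat h'(U-\bar U)$ are therefore normal with standard deviation at least $c\rho$. The claims follow since $0.92^2>3/4$. ∎

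**Proof of Corollary 1.** Sufficiency follows from Theorem 1. If $N^3/T\not\to0$, pass to a subsequence on which $T=O(N^3)$. Apply Theorem 2 where $T\ge N^2$, and Theorem 3(a) with $\psi=1$ where $T<N^2$. ∎

**Proof of Theorem 3.** We use Lemma 1 of Cai and Low (2011). For every even $L>0$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|t|\,d(\nu_1-\nu_0)=2\chi$. Here $\chi\asymp1/L$ is the error of the best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree at most $L$. By symmetry, $\int t_+\,d(\nu_1-\nu_0)=\chi$.

For a small constant $c_2$, set
$$m=\lfloor N/5\rfloor,\quad L=2\lceil2\log N\rceil,\quad s=\frac{c_2\psi L}{N^{3/2}},\quad\tau=s\Big(\int t_+\,d\nu_0+\frac\chi4\Big)\in[0,s].$$
With $T^*=\max\{T,N^2\}$, the restriction on $\psi$ gives
$$Ns\le Cc_2,\qquad T^*s^2\le Cc_2^2L.\tag{S.5}$$
Take $\alpha=0$. For $\xi\in[-s,s]^{n\times m}$, modify Example 1 by replacing $y_{\mathsf p_i}$ with
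$$y_{\mathsf p_i}-\sum_j\xi_{ij}z_j-\tau\sqrt m\,\varepsilon_1.$$
Let $\Omega_\xi$ be the resulting covariance and $h_\xi=h(\Omega_\xi)$. We keep $\Omega$ and $h$ for the unmodified design.

*Step 1: the modified designs are admissible.* The new outcome vector is $(I+\Pi)y$ for a matrix $\Pi$ with $E\|\Pi y\|^2\le2nms^2$. Thus $F=\Omega^{-1/2}\Pi\Omega^{1/2}$ has $\|F\|_F\le CNs$. The same bound holds for
$$W=\Omega^{-1/2}(\Omega_\xi-\Omega)\Omega^{-1/2}=F+F'+FF'.$$
In particular, $\Delta(\Omega_\xi)\le CNs\le c_0$. The matrix $Q$ in the proof of Lemma S.2 also changes by at most $CNs$ in norm. For small $c_2$, Assumption 1 and Condition F follow from Lemmas S.2(a) and S.3(a).

At $S=\Omega_\xi$, Lemmas S.1 and S.2(c) give
$$D^2\le4\sum_{l\in\mathcal C}\|W\Omega^{1/2}r_l\|^2\le C\|W\|_F^2\le C(Ns)^2\le1.\tag{S.6}$$
The Kullback–Leibler divergence of $\mathcal N(0,\Omega_\xi)$ from $\mathcal N(0,\Omega)$ is at most $\|W\|_F^2/2$. By Pinsker's inequality, for small $c_2$,
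$$\operatorname{TV}\big(\mathcal N(0,\Omega_\xi),\mathcal N(0,\Omega)\big)\le0.01.\tag{S.7}$$

*Step 2: the weight on the treated unit.* By Lemma S.3(a), row $\mathsf p_i$ uses only units in $J_i$. Write $x$ for its weight on $\mathsf q_i$ and $\beta_i=\sqrt m\,\theta$ for its weight on unit 1. Put $\pi_j=b_{\mathsf a_j}+b_{\mathsf d_j}+\beta_i/m$, so that $x+\sum_j\pi_j=1$. The residual variance is
$$\Big[(1-4x)^2+(\kappa-2x)^2+1+\sum_j\pi_j^2\Big]+\Big[m(\theta+\tau)^2+\sum_j(b_{\mathsf d_j}+\xi_{ij}-\theta)^2\Big].$$
Temporarily drop the constraints $b_{\mathsf a_j}\ge0$, so that the brackets can be minimized separately. The first is minimized at $x=1/2$ and $\pi_j=1/(2m)$. In the second, $b_{\mathsf d_j}=(\theta-\xi_{ij})_+$, and the remaining derivative in $\theta$ is $2m$ times
$$\theta+\tau-m^{-1}\sum_j(\xi_{ij}-\theta)_+.$$
This function has slopes in $[1,2]$. At zero it equals $-\ell_i$, where $\ell_i=m^{-1}\sum_j(\xi_{ij})_+-\tau$. Minimizing over $\theta\ge0$ gives
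$$\tfrac12\sqrt m\,(\ell_i)_+\le\beta_i\le\sqrt m\,(\ell_i)_+.\tag{S.8}$$
In particular $\theta\le s$, so $b_{\mathsf a_j}\ge1/(2m)-3s>0$. The dropped constraints are therefore satisfied. Also $\sum_i\beta_i^2\le nms^2\le1$.

*Step 3: the targets are separated.* Under prior $r\in\{0,1\}$, let the entries $\xi_{ij}/s$ be independent with law $\nu_r$. Let $\Xi_r$ be the event that
$$\Big|m^{-1}\sum_j(\xi_{ij})_+-s\int t_+\,d\nu_r\Big|\le s\chi/4\quad\text{for every }i.$$
By Hoeffding's inequality, its prior probability is at least $1-2n\exp(-m\chi^2/8)=1-o(1)$.

By (S.8), all $\beta_i$ vanish on $\Xi_0$. On $\Xi_1$ they lie in $[\sqrt m\,s\chi/4,\ \sqrt m\,s\chi]$, so $\sum_i\beta_i\asymp\psi$. By (S.6), $D\le C\psi L/\sqrt N=o(\psi)$. Lemma S.3(b) gives $V\le C(1+\psi^2)$ on both sets, and
$$\|h_{\xi^1}-h_{\xi^0}\|_\Omega\ge\lambda'(h_{\xi^1}-h_{\xi^0})\ge c_3\psi\qquad(\xi^0\in\Xi_0,\ \xi^1\in\Xi_1).\tag{S.9}$$

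*Step 4: the priors are indistinguishable.* Reveal all pre-treatment shocks except the $\zeta_i$. Let $Z$ be the $T\times m$ matrix of $z$ shocks. The remaining information consists of the time series $\zeta_i-Z\xi_i$ for $i\le n$.

With probability $1-o(1)$, $\|Z\|_{\rm op}^2\le4T^*$. This follows from the standard bound $\Pr(\|Z\|_{\rm op}>\sqrt T+\sqrt m+t)\le e^{-t^2/2}$. On that event, put $\sigma^2=1/(4T^*)$. For independent standard normal vectors $g_i,g_i^*$,
$$\zeta_i-Z\xi_i\ \overset d=\ -Z(\xi_i+\sigma g_i)+(I-\sigma^2ZZ')^{1/2}g_i^*.$$
The data can thus be simulated from the $nm$ independent variables $\xi_{ij}+\sigma g_{ij}$.

Let $M=s/\sigma$. By (S.5), $M^2\le L/e^3$ for small $c_2$. Let $\varphi$ be the standard normal density and $H_l$ the Hermite polynomials, which are orthogonal under $\varphi$ with squared norms $l!$. They satisfy $\varphi(x-Mt)=\varphi(x)\sum_lH_l(x)(Mt)^l/l!$. By moment matching and Cauchy–Schwarz, the two prior mixtures for one variable have total variation distance at most
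$$\Big(\sum_{l>L}M^{2l}/l!\Big)^{1/2}\le\Big(\sum_{l>L}e^{-2l}\Big)^{1/2}\le N^{-4}.$$
The two marginal laws of the pre-treatment data are therefore within $nmN^{-4}+o(1)=o(1)$ in total variation. All $o(1)$ terms are uniform in $T$ and $\psi$.

*Step 5: conclusion.* Couple the two experiments so that, with probability $1-o(1)$, the pre-treatment data agree, $\xi^0\in\Xi_0$ and $\xi^1\in\Xi_1$. Fix such a realization, together with any randomization used by the estimator. Then $\check\alpha_1$ is the same function $g(y)$ of $y=Y_{T+1}$ in both experiments. Define
$$\mathcal F_r=\{y:|g(y)-h_{\xi^r}'y|\ge c_3\psi/20\}.$$
The union $\mathcal F_0\cup\mathcal F_1$ contains $\{y:|(h_{\xi^1}-h_{\xi^0})'y|\ge c_3\psi/10\}$. By (S.9), it has probability at least $0.92$ under $\mathcal N(0,\Omega)$. By (S.7),
$$\Pr\nolimits_{\xi^0}(\mathcal F_0)+\Pr\nolimits_{\xi^1}(\mathcal F_1)\ge0.9.$$
Averaging over the coupling, the worst error probability on $\Xi_0\cup\Xi_1$ is at least $0.45-o(1)$. This proves (a).

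On the same coupling event, the first columns of $B(\Omega_{\xi^0})$ and $B(\Omega_{\xi^1})$ differ in norm by at least $\sqrt{nm}\,s\chi/4\ge c\psi/\sqrt N$. A common estimate is at least half this far from one of the two matrices in operator norm. Averaging proves (b). ∎

**Proof of Proposition 1.** (a) The estimator is the prediction error from regressing $y_1-y_N$ on a constant and the $p=N-k-1$ differences $y_j-y_N$, $k<j<N$. Let $V^*$ be the population residual variance. Since $A'h=e_1$ and the entries of $h$ sum to zero, $V^*\le V$. The mean of an inverse Wishart matrix gives mean squared prediction error
$$V^*(1+1/T)\{1+p/(T-p-2)\},$$
which proves the bound.

(b) Let the $m=N-1$ donors have independent standard normal outcomes $w_j$. Let $y_1=\bar w+\theta'w+\varepsilon$, with $\varepsilon$ an independent standard normal. Pair the donors and set $\theta_{2j}=-\theta_{2j-1}=\pm\varrho/\sqrt m$, with $\theta_m=0$ if $m$ is odd. Fix $\varrho\in(0,1/2]$ so small that $2T\varrho^2/m\le1/16$. Assumption 1 holds.

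We first compute $V$. Put $\vartheta_j=1/m+\theta_j$. If donor $j$ puts weight $\beta$ on unit 1, its residual has coefficient $1-\beta\vartheta_j$ on $w_j$, and its coefficients on $w$ sum to zero. Given $\beta$, the smallest variance is attained by
$$u_j=\tfrac m{m-1}(1-\beta\vartheta_j)(w_j-\bar w)-\beta\varepsilon.$$
Minimizing over $\beta\ge0$ gives $\beta_j=(\theta_j)_++O(1/m)$. This solution is feasible, because the weight on donor $l\ne j$ is
$$\frac{1-\beta_j\vartheta_j}{m-1}-\beta_j\vartheta_l\ge\frac{1-\varrho^2-o(1)}m>0.$$
Hence $\sum_j\beta_j^2\to\varrho^2/2$, and $\sum_j\beta_ju_j=(\theta'w-\varrho^2\varepsilon)/2+o(1)$ in $L^2$.

The treated unit's weights are the projection of $\vartheta$ onto the simplex. The largest weight is shared by at least $\lfloor m/2\rfloor$ donors, so the norm of the weights tends to zero. Its residual is thus $\varepsilon+\theta'w+o(1)$. Consequently, in $L^2$,
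$$h'y=\frac{\varepsilon+\theta'w-\sum_j\beta_ju_j}{1+\sum_j\beta_j^2}+o(1)=\varepsilon+\frac{\theta'w}{2+\varrho^2}+o(1),$$
and $V\le1+\varrho^2/4+o(1)$.

We finish with Assouad's argument. Draw the signs independently and uniformly. Changing one sign changes the pre-treatment law by Kullback–Leibler divergence $4T\varrho^2/m$, hence by at most $1/4$ in total variation. Even given the other signs, the posterior mean of a sign therefore has expected absolute value at most $1/4$. Its expected posterior variance is at least $3/4$.

The post-treatment shocks are independent of the signs and the pre-treatment data. The Bayes risk is thus at least
$$1+E\operatorname{tr}\operatorname{Var}(\theta\mid Y_1,\dots,Y_T)\ge1+\tfrac34\varrho^2-o(1).$$
Dividing by $V$ proves (b). ∎
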